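# Median of Models: The Exact Synchronous Breakdown Point on Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning system can protect itself against Byzantine parameter servers by replicating the server and, after each gradient step, letting every replica take the coordinate-wise median of the models it receives. We ask how many Byzantine replicas this scheme tolerates in the most favorable case, where the honest replicas have exact gradients of one smooth, strongly convex loss with condition number $\kappa$. For a synchronous network of $n$ replicas, $f$ of them Byzantine, we give a necessary and sufficient condition for convergence on all such losses in all dimensions. For large $n$, the tolerated fraction is $4\kappa/(\kappa^2+6\kappa+1)$. Beyond it, the adversary turns an arbitrarily small disagreement into divergence on a quadratic, and lowering the learning rate does not help. We also find the exact synchronous threshold of the trimmed mean, and prove it optimal among rules whose output stays in the bounding box of the honest inputs. With asynchronous quorums of size $n-f$, the median's critical condition number is $(2+o(1))n/f$ as $f\to\infty$ and $f/n\to0$. Finally, for $f\ge5$, $n\ge4f$ and quorums of size at least $n-f$, the least dimension in which the median fails for some $\kappa$ lies between $\Omega(\log(n/f)/\log\log(n/f))$ and $O(\log^2(n/f))$.

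## 1 Introduction

Robust aggregation lets a trusted parameter server learn with the help of workers that may be *Byzantine*, i.e. behave arbitrarily. El Mhamdi, Guerraoui, Guirguis and Rouault [1] removed the trust in the server. Their algorithm, GuanYu, runs several replicas of it and keeps them together by taking the coordinate-wise median of their parameter vectors. The median is a natural choice because its breakdown point is $1/2$, from which [1] derives the figure of $1/3$ for asynchronous networks.

**The median inside a loop.** The classical breakdown point concerns a single use of the median. In GuanYu, the median alternates with gradient descent, and the two operations respect different geometries. The median keeps the honest models inside their bounding box, but may push them to its corners. A gradient step shrinks Euclidean distances, but may enlarge the bounding box. The analysis in [1] assumes that the honest models eventually become roughly aligned. We drop this assumption and ask: *what is the breakdown point of the loop?*

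**Byzantine resilient decentralized learning.** The successor of GuanYu [2] replaces alignment with the assumption that every delivery pattern has positive probability. BRIDGE [3] includes a median variant, but analyzes only the trimmed mean. Wu, Chen and Ling [4] show that the median can preserve a disagreement forever, using a non-complete graph and different local losses.

The closest result is due to Kuwaranancharoen and Sundaram [5], who prove convergence to a neighborhood of the optimum when the contraction of the gradient step outweighs the expansion of the aggregation rule. Their condition is sufficient only, and for an expanding rule it needs a learning rate bounded away from zero.

Another approach makes aggregation contract by itself. Iterated trimming does so for $n>3f$ in synchronous networks and for $n>5f$ in asynchronous ones [6]. The second bound cannot be improved if late messages are discarded [7], whereas reliable broadcast allows $n>3f$ [8].

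With a trusted server, differences between local losses can lower the breakdown point [9] and make non-affine aggregation of gradients non-monotone [10]. These effects vanish when honest nodes have exact gradients of the same loss, which is the case we study. Our instability is closer in spirit to chaotic relaxation [11], where mixing coordinates of different iterates destabilizes a convergent linear iteration.

**Contributions.** For smooth, strongly convex losses and learning rates in the usual stable range, we prove the following.

1. In synchronous networks, with the dimension unrestricted, we find the exact threshold of the median for every $n$ and $f$. It does not depend on the learning rates. For large $n$ and $\kappa=100$, it is below $3.8\%$ of the replicas.
2. In the same setting, we find the exact threshold of the trimmed mean and show that no box-valid rule (Section 3.1) does better.
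3. With asynchronous quorums of size $n-f$, we find the median's threshold to leading order when $f$ is large and $f/n$ is small.
4. For $f\ge5$, $n\ge4f$ and quorums of size at least $n-f$, we show that the dimension needed to break the median is polylogarithmic in $n/f$.

To our knowledge, these are the first matching convergence and divergence results for the median of models.

Section 2 gives the model. Section 3 states the results, Section 4 applies them to GuanYu's parameters, and Section 5 concludes. Complete proofs follow the references.

## 2 Model

There are $n$ parameter servers, of which $f\ge1$ are Byzantine and $h=n-f$ are honest. Honest server $i$ holds $\theta_t^{(i)}\in\mathbb R^d$ at step $t$. It computes

$$\bar\theta_t^{(i)}=\theta_t^{(i)}-\eta_t\left(\nabla L(\theta_t^{(i)})+e_t^{(i)}\right)$$

and sends this vector to all servers. It then obtains $\theta_{t+1}^{(i)}$ by applying an aggregation rule to the first $q$ vectors of step $t$ that it receives from distinct servers. These senders form its *quorum*, and $2f+1\le q\le n$.

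The workers appear only through the errors $e_t^{(i)}$. Gradients are *exact* if all errors are zero. Our negative results use exact gradients, so they apply however good the workers are.

### 2.1 Synchronous and Asynchronous Networks

The case $q=n$ is the *synchronous* network, where a missing Byzantine message is replaced with a default vector. An *asynchronous* network requires $q\le n-f$, and late messages are discarded.

### 2.2 Adversary Capabilities

As in [1], the adversary knows the state of every server. It chooses the Byzantine messages, and may send different ones to different receivers. It also chooses each receiver's quorum at each step. A vector is a single message, so all its coordinates share one quorum.

## 3 The Breakdown Point

### 3.1 Background

We write $M$ for the coordinate-wise median, which averages the two middle values when $q$ is even. We write $T$ for the coordinate-wise trimmed mean, which discards the $f$ largest and the $f$ smallest values and averages the rest.

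A rule is *box-valid* if its output lies in the axis-parallel bounding box of any $q-f$ of its inputs. Both $M$ and $T$ are box-valid.

### 3.2 Assumptions

1. The loss $L$ is $\mu$-strongly convex and has an $\ell$-Lipschitz gradient. Its minimizer is $\theta^*$.
2. The learning rates are fixed in advance, with $0<\eta_t\le 2/(\ell+\mu)$ and $\sum_t\eta_t=\infty$.

### 3.3 Notations

Let:

- $\kappa=\ell/\mu$ and $\rho=(\kappa-1)/(\kappa+1)$;
- $\nu=(\ell+\mu)/2$ and $\tau_t=\nu\eta_t\in(0,1]$;
- $\Delta_t=\max_{i,j}\|\theta_t^{(i)}-\theta_t^{(j)}\|$ and $\sigma_t^2=\frac1h\sum_i\|e_t^{(i)}\|^2$, over honest servers;
- $r_M=\lfloor q/2\rfloor+1-f$ and $r_T=q-2f$, the *ranks* of $M$ and $T$.

The rank is the number of honest servers whose common value the adversary can force as an output. The *expansion factor* is

$$\Lambda(h,r)=\sqrt{\frac{2\lfloor h^2/4\rfloor}{rh}}\quad\text{if }2r<h,\qquad \Lambda(h,r)=1\quad\text{otherwise.}$$

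It exceeds $1$ exactly when $2r<h$.

Fix $n,f,q$, and take gradients to be exact.

- A rule is **$\kappa$-resilient** if all honest vectors converge to $\theta^*$ whenever Assumptions 1 and 2 hold with $\ell/\mu=\kappa$, for every dimension, initialization and adversary.
- A rule is **$\kappa$-divergent in dimension $d$** if some quadratic on $\mathbb R^d$ satisfies Assumption 1 with $\ell/\mu=\kappa$ and has the following property. For all learning rates satisfying Assumption 2, the adversary can force $\Delta_t\to\infty$ from suitable initial vectors arbitrarily close to $\theta^*$.

### 3.4 Results

**Theorem 1 (convergence).** *Let the rule be $M$ or $T$, with rank $r$. Suppose that $\gamma=1-\rho\Lambda(h,r)>0$, and let $\lambda=\max(1,\sqrt{h/(2r)})$. Under Assumptions 1 and 2, every execution satisfies*

$$\limsup_{t\to\infty}\ \max_i\|\theta_t^{(i)}-\theta^*\|\le\frac{5\lambda}{\gamma\mu}\limsup_{t\to\infty}\sigma_t .$$

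*With exact gradients, $\Delta_t\le 2W_0\prod_{s<t}(1-\gamma\tau_s)$, where $2W_0$ is the diagonal of the bounding box of the initial honest vectors.*

If the errors are random and each $\sigma_t$ has finite mean, the first bound also holds with expectations inside both upper limits.

**Theorem 2 (divergence).** *Let the rule be $M$ with $r=r_M$, or any box-valid rule with $r=r_T$. Suppose that $2r<q-f$. For all $0<\mu\le\ell$, some quadratic in dimension at most $3(q-f)^2+1$ satisfies Assumption 1 and has the following property. Under Assumption 2, with exact gradients and from suitable initial vectors arbitrarily close to $\theta^*$, the adversary can force*

$$\Delta_t=\Delta_0\prod_{s<t}\Big(1+\tau_s\big(\rho\Lambda(q-f,r)-1\big)\Big),\qquad\Delta_0>0 .$$

For $q=n$, the two theorems have the same threshold and the same rate.

**Corollary 1 (exact synchronous threshold).** *Let $q=n$.*

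- *$M$ is $\kappa$-resilient if and only if $\rho\Lambda(h,r_M)<1$.*
- *$T$ is $\kappa$-resilient if and only if $\rho\Lambda(h,r_T)<1$. If $T$ is not $\kappa$-resilient, no box-valid rule is.*

*For fixed $\kappa$ and $n\to\infty$, the critical values of $f/n$ tend to*

$$\varepsilon_M(\kappa)=\frac{4\kappa}{\kappa^2+6\kappa+1},\qquad\varepsilon_T(\kappa)=\frac{\kappa^2+6\kappa+1}{3\kappa^2+10\kappa+3}.$$

Both fractions equal $1/2$ at $\kappa=1$. As $\kappa$ grows, $\varepsilon_T$ decreases to $1/3$, while $\varepsilon_M$ decreases to $0$. The median falls below $1/3$ once $\kappa>3+2\sqrt2$.

Control of the quorums costs a further factor of two, to leading order.

**Theorem 3 (asynchronous network).** *Let $q=n-f$, $n\ge3f+1$ and $f\ge4$. Then $M$ is $\kappa$-resilient if $\kappa\le 2h/f-3$, and $\kappa$-divergent in some dimension if $\kappa\ge 2h/(f-3)+4$.*

The attacks above use dimension polynomial in $n$. Much less is enough if the condition number is larger.

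**Theorem 4 (dimension).** *Let the rule be $M$ and let $n-f\le q\le n$.*

*(a) If $h>4f\,d^{d/2+2}$, then under Assumptions 1 and 2 every execution in dimension $d$ with exact gradients converges to $\theta^*$, whatever $\kappa$ is.*

*(b) If $f\ge5$, $n\ge4f$ and $\kappa\ge100(8n/f)^4$, then $M$ is $\kappa$-divergent in some dimension $d\le128\log_2^2(8n/f)$.*

By (a), failure requires $d\ge(2-o(1))\ln(n/f)/\ln\ln(n/f)$ as $n/f\to\infty$.

### 3.5 Proof Intuition

1. *Convergence.* A gradient step is a convex combination of the identity and a $\rho$-contraction. We follow a box containing the honest vectors and split it in the same way. The identity part does not expand the box. The other part expands its diagonal by at most $\rho\Lambda$, by a variance bound. The loss due to aggregation is thus proportional to the learning rate, which cancels from the threshold.

2. *Divergence.* Take $n=q=7$ and $f=3$, so that $r_M=1$. Place the four honest servers at $\pm(1,1,1,1)$ and $\pm(1,-1,1,-1)$. Some reflection $S$ maps these points to $\pm\sqrt2(0,0,1,1)$ and $\pm\sqrt2(1,-1,0,0)$. On the quadratic with Hessian $\nu(I-\rho S)$, a gradient step multiplies the bounding box by $1-\tau_t+\tau_t\rho\sqrt2$. The adversary then uses the median to return the servers to the corners of the new box, which is larger if $\rho>1/\sqrt2$.

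3. *Dimension.* We split the servers into groups of geometrically increasing sizes. We then place the groups at corners of two boxes, so that pairwise distances agree, every coordinate is almost evenly split, and yet the diagonals differ. The adversary gains from this difference by switching between two placements.

## 4 Consequences for GuanYu

**Quorums.** The tightest configuration allowed in [1] is $n=3f+3$ and $q=2f+3$, where $r_M=2$. Theorems 1 and 2 place the critical condition number at $1+\Theta(1/\sqrt f)$. For $f=13$, we have $\Lambda(16,2)=2$, so the median diverges for every $\kappa>3$.

With $q=n-f$ and $3f<n<4f$, Theorem 2 shows that no box-valid rule is resilient for all $\kappa$. With $q=n-f$ and $n\ge5f$, Theorem 1 shows that $T$ is.

**Initialization.** GuanYu starts all honest servers at the same vector. Arbitrarily small, suitably chosen gradient errors at the first step put the vectors $\bar\theta_0^{(i)}$ in the pattern required by any of our attacks. The attack then proceeds with exact gradients.

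**Alignment.** Our executions violate the alignment assumption of [1], so they do not contradict the conditional guarantee stated there. They do show what the assumption is needed for. On a quadratic with exact gradients, every execution whose honest vectors are collinear at each step converges, whatever $\kappa$ is (Section 7.2).

## 5 Conclusion

On smooth, strongly convex losses in unrestricted dimension, the median of models tolerates a Byzantine fraction of order $1/\kappa$, even with identical losses, exact gradients and a synchronous network. In that setting the trimmed mean is the best box-valid replacement.

We have not determined the exact asynchronous threshold for every $n$ and $f$, and our bounds on the critical dimension do not match. Our divergence results concern worst-case quadratics and do not cover persistent random gradient noise.

---

# Supplementary Material: Proofs

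## 6 Preliminary Material

We write $x[k]$ for coordinate $k$ of $x$, and $\circ$ for the coordinate-wise product.

### 6.1 The gradient step

Let $\Phi(\theta)=\theta-\nabla L(\theta)/\nu$. For $g=\nabla L(x)-\nabla L(y)$, Assumption 1 gives [12, Theorem 2.1.12]

$$(\mu+\ell)\langle g,x-y\rangle\ge\mu\ell\|x-y\|^2+\|g\|^2 .$$

Expanding $\|x-y-g/\nu\|^2$ shows that $\Phi$ is $\rho$-Lipschitz. Moreover $\Phi(\theta^*)=\theta^*$, and

$$\bar\theta_t^{(i)}=(1-\tau_t)\theta_t^{(i)}+\tau_t z_i,\qquad z_i=\Phi(\theta_t^{(i)})-e_t^{(i)}/\nu .\tag{1}$$

### 6.2 Two elementary facts

For a probability vector $\pi$ and points $x_i$ with $\pi$-mean $\bar x$, let

$$\mathrm{sd}_\pi(x)^2=\sum_i\pi_i\|x_i-\bar x\|^2=\tfrac12\sum_{i,j}\pi_i\pi_j\|x_i-x_j\|^2 .$$

Then $\mathrm{sd}_\pi$ is a seminorm, and the second expression gives $\mathrm{sd}_\pi(\Phi(x))\le\rho\,\mathrm{sd}_\pi(x)$. We omit $\pi$ when it is uniform.

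If nonnegative sequences satisfy $u_{t+1}\le(1-a_t)u_t+a_tv_t$, with $a_t\in[0,1]$ and $\sum_t a_t=\infty$, then

$$\limsup u_t\le\limsup v_t .\tag{2}$$

Indeed, for $v>\limsup v_t$, we eventually have $(u_{t+1}-v)_+\le(1-a_t)(u_t-v)_+$.

## 7 Convergence

### 7.1 Lemmas

Fix a coordinate. Let $y_1\ge\dots\ge y_h$ be real numbers. Let $U$ be the mean of the $r$ largest and $D$ the mean of the $r$ smallest.

**Lemma 1 (range of the output).** *If the honest servers send $y_1,\dots,y_h$, the output of $M$ or $T$ lies in $[D,U]$, where $r$ is the rank of the rule. The output of $M$ also lies in $[y_{h+1-r'},y_{r'}]$, where $r'=\lceil q/2\rceil-f$.*

*Proof.* At least $j$ of the $f+j$ largest values in a quorum are honest, so the $(f+j)$-th largest is at most $y_j$. The rule $T$ averages positions $f+1,\dots,f+r_T$. The rule $M$ averages positions $f+r'$ and $f+r_M$, where $r'\ge1$ and $r'\in\{r_M-1,r_M\}$. This gives the upper bounds, and the lower bounds are symmetric. □

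The first part of the next lemma is a classical Chebyshev-type bound (see [13]).

**Lemma 2 (spread).** *We have $(U-D)/2\le\lambda\,\mathrm{sd}(y)$. If $h$ numbers $x_i$ lie in an interval of half-length $w$, then $\lambda\,\mathrm{sd}(x)\le\Lambda(h,r)\,w$.*

*Proof.* The difference $U-D$ is a linear form in $y$ whose coefficients sum to zero. Exactly $2\min(r,h-r)$ of them are nonzero, each of modulus $1/r$. By Cauchy–Schwarz,

$$\left(\frac{U-D}{2}\right)^2\le\frac{h\min(r,h-r)}{2r^2}\,\mathrm{sd}(y)^2\le\lambda^2\,\mathrm{sd}(y)^2 .$$

The variance is convex, so it is maximized when every $x_i$ is an endpoint. Hence $\mathrm{sd}(x)^2\le4\lfloor h^2/4\rfloor w^2/h^2$, which gives the second claim. □

### 7.2 Proof of Theorem 1

Write $\Lambda=\Lambda(h,r)$. We construct boxes containing all honest $\theta_t^{(i)}$, with centers $c_t$ and vectors of half-widths $w_t$. The first is the bounding box of the initial vectors. Let $W_t=\|w_t\|$ and $C_t=\|c_t-\theta^*\|$.

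Take the $z_i$ of (1). Let $U[k]$ and $D[k]$ be the means of the $r$ largest and the $r$ smallest values $z_i[k]$. Set

$$c_{t+1}=(1-\tau_t)c_t+\tau_t\frac{U+D}2,\qquad w_{t+1}=(1-\tau_t)w_t+\tau_t\frac{U-D}2 .\tag{3}$$

By (1), $\bar\theta_t^{(i)}[k]\le(1-\tau_t)(c_t+w_t)[k]+\tau_tz_i[k]$ for every honest $i$. By Lemma 1, every output is therefore at most $(c_{t+1}+w_{t+1})[k]$ in coordinate $k$. The lower bound is symmetric, so the new box contains all honest outputs.

We apply Lemma 2 in each coordinate and sum the squares:

$$\left\|\frac{U-D}2\right\|\le\lambda\,\mathrm{sd}(z)\le\lambda\rho\,\mathrm{sd}(\theta_t)+\frac{\lambda\sigma_t}\nu\le\rho\Lambda W_t+\frac{\lambda\sigma_t}\nu .\tag{4}$$

The mean $\bar z$ lies between $D$ and $U$ in every coordinate, so $\|(U+D)/2-\bar z\|\le\|(U-D)/2\|$. Also $\|\bar z-\theta^*\|\le\rho(C_t+W_t)+\sigma_t/\nu$. Using $\rho\le\rho\Lambda<1$ and $\lambda\ge1$, we obtain

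$$W_{t+1}\le(1-\gamma\tau_t)W_t+\tau_t\lambda\sigma_t/\nu,$$

$$C_{t+1}\le\big(1-(1-\rho)\tau_t\big)C_t+\tau_t\big(2W_t+2\lambda\sigma_t/\nu\big).$$

Let $\sigma=\limsup\sigma_t$. By (2) and $\nu(1-\rho)=\mu$,

$$\limsup W_t\le\frac{\lambda\sigma}{\gamma\nu},\qquad\limsup C_t\le\frac{4\lambda\sigma}{\gamma\mu}.$$

The theorem follows from $\|\theta_t^{(i)}-\theta^*\|\le C_t+W_t$ and $\Delta_t\le2W_t$. Both recursions are linear with deterministic coefficients, so they also hold in expectation. □

*Aligned executions.* Suppose that $L$ is quadratic, gradients are exact and the $\theta_t^{(i)}$ are collinear. Then $z_i=o+a_iu$ for some vectors $o,u$ and scalars $a_i$. Hence $(U-D)[k]\le(\max_ia_i-\min_ia_i)|u[k]|$, and

$$\|U-D\|\le\max_{i,j}\|z_i-z_j\|\le2\rho W_t .$$

So (4) holds with $\Lambda$ replaced by $1$, which proves the claim in Section 4.

### 7.3 Proof of Theorem 4(a)

Let $r'=\lceil q/2\rceil-f$, so that $0\le h-2r'\le2f$. Fix a step, and sort the honest servers by $z_i[k]$ in each coordinate $k$. Set $\chi_i[k]=1$ for the top $r'$ servers, $\chi_i[k]=-1$ for the bottom $r'$, and $\chi_i[k]=0$ otherwise. Then $\sum_i\chi_i=0$.

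Let $G$ be the set of servers for which $\chi_i$ has no zero entry. At most $2fd<h$ honest servers are outside $G$.

We claim that $0$ is in the convex hull of $\{\chi_i:i\in G\}$. Otherwise, the polyhedron $\{g:\langle g,\chi_i\rangle\ge1\text{ for all }i\in G\}$ is nonempty. We bound one of its points by the standard argument for threshold functions [14].

A minimal face of the polyhedron is the solution set of $j\le d$ independent equations $\langle g,\chi_i\rangle=1$. Choose $j$ independent columns and set the other entries of $g$ to zero. Cramer's rule and Hadamard's inequality give a point with $\|g\|_\infty\le d^{d/2}$. Then

$$|G|\le\sum_{i\in G}\langle g,\chi_i\rangle=-\sum_{i\notin G}\langle g,\chi_i\rangle\le2fd\cdot d^{d/2+1}.$$

Thus $h\le4fd^{d/2+2}$, a contradiction.

There is therefore a probability vector $\pi$ on $G$ with $\sum_i\pi_i\chi_i=0$. Under $\pi$, the events $\chi_i[k]=1$ and $\chi_i[k]=-1$ each have probability $1/2$. Redefine $U[k]$ and $D[k]$ as the conditional means of $z_i[k]$ on these two events.

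Now $U[k]$ is at least the $r'$-th largest $z_i[k]$, and symmetrically for $D[k]$. By the second part of Lemma 1, the box (3) again contains all honest outputs. Moreover, $(U+D)/2=\sum_i\pi_iz_i$, and $(U-D)[k]/2$ is the $\pi$-covariance of $\chi_i[k]$ and $z_i[k]$. Hence

$$\|(U-D)/2\|\le\mathrm{sd}_\pi(z)\le\rho\,\mathrm{sd}_\pi(\theta_t)\le\rho W_t .$$

It follows that

$$W_{t+1}\le(1-(1-\rho)\tau_t)W_t,\qquad C_{t+1}\le(1-(1-\rho)\tau_t)C_t+\tau_t\rho W_t .$$

Both sequences tend to zero by (2). □

## 8 Divergence

In this section, a *reflection* is a symmetric orthogonal matrix $S$. We use the loss

$$L_S(\theta)=\tfrac\nu2\,\theta^\top(I-\rho S)\theta .$$

The eigenvalues of its Hessian lie in $\{\mu,\ell\}$, its minimizer is $0$, and $\Phi=\rho S$. Gradients are exact. The rule is $M$ with $r=r_M$, or box-valid with $r=r_T$.

### 8.1 Lemmas

**Lemma 3 (steering).** *Let $v\in\mathbb R^d$. Suppose that a quorum contains all Byzantine servers and, for each $k$, at least $r$ honest servers whose message has $k$-th coordinate $v[k]$. Then the adversary can force the output $v$.*

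*Proof.* The Byzantine servers send $v$. In coordinate $k$, at least $r+f$ inputs equal $v[k]$. For $M$, this is a strict majority. For a box-valid rule, it is $q-f$ inputs. □

**Lemma 4 (reflection).** *If $\langle x_i,x_j\rangle=\langle y_i,y_j\rangle$ and $\langle x_i,y_j\rangle=\langle y_i,x_j\rangle$ for all $i,j$, then some reflection exchanges $x_i$ and $y_i$ for every $i$.*

*Proof.* The hypotheses give $\langle x_i+y_i,x_j-y_j\rangle=0$. Let $S$ be the identity on the span of the $x_i+y_i$, and minus the identity on its orthogonal complement. □

**Lemma 5 (self-similar attack).** *Let $\mathcal I$ be a set of honest servers, let $\Lambda>0$, and let $w\in\mathbb R^d$ have positive entries. For $i\in\mathcal I$, let $s_i\in\{\pm1\}^d$, not all equal, and let $\chi_i[k]\in\{0,s_i[k]\}$. Put $x_i=w\circ s_i$ and $y_i=w\circ\chi_i$. Suppose that:*

*(i) for some reflection $S$, the vector $Sx_i-\Lambda y_i$ does not depend on $i$;*

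*(ii) for each $j\in\mathcal I$, some set $Q_j\subseteq\mathcal I$ of size $q-f$ contains, for each $k$, at least $r$ servers $i$ with $\chi_i[k]=s_j[k]$.*

*Then on $L_S$, from initial vectors arbitrarily close to $0$, the adversary can force $\Delta_t=\Delta_0\prod_{s<t}(1+\tau_s(\rho\Lambda-1))$ with $\Delta_0>0$.*

*Proof.* We maintain $\theta_t^{(i)}=c_t+\alpha_tx_i$ for $i\in\mathcal I$, starting from $c_0=0$ and any $\alpha_0>0$. By (1) and (i), there is a vector $c_{t+1}$ independent of $i$ such that

$$\bar\theta_t^{(i)}=c_{t+1}+\alpha_t\big((1-\tau_t)x_i+\tau_t\rho\Lambda y_i\big).$$

Let $\alpha_{t+1}=(1-\tau_t+\tau_t\rho\Lambda)\alpha_t$. Whenever $\chi_i[k]=s_j[k]$, coordinate $k$ of $\bar\theta_t^{(i)}$ equals coordinate $k$ of $c_{t+1}+\alpha_{t+1}x_j$. Give server $j$ the quorum formed by $Q_j$ and the Byzantine servers, and apply Lemma 3.

Honest servers outside $\mathcal I$ get the initial vector and the messages of one fixed member of $\mathcal I$. □

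### 8.2 Proof of Theorem 2 and Corollary 1

Let $\mathcal I$ consist of $h_0=q-f$ honest servers, and take $Q_j=\mathcal I$ for all $j$. Fix $s\in\{\pm1\}^{h_0}$ with $\lceil h_0/2\rceil$ positive entries. Form $\chi$ by keeping $r$ positive and $r$ negative entries of $s$ and setting the others to zero. Let $P$ be the orthogonal projection onto the vectors of zero sum.

Average the triple

$$\big((Ps)(Ps)^\top,\ \chi\chi^\top,\ (Ps)\chi^\top\big)$$

over all simultaneous permutations of the entries of $s$ and $\chi$. Each averaged matrix is permutation invariant and annihilates the all-ones vector, so it is a multiple of $P$. The traces of the first two are $4\lfloor h_0^2/4\rfloor/h_0$ and $2r$. Their ratio is $\Lambda^2$, where $\Lambda=\Lambda(h_0,r)$.

By Carathéodory's theorem, the averaged triple is a convex combination of $d\le3h_0^2+1$ permuted triples, with positive weights $w[k]^2$. Let $s_i[k]$ and $\chi_i[k]$ be the $i$-th entries of the $k$-th permuted pair.

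With $\bar x$ the mean of the $x_i$, the families $(x_i-\bar x)$ and $(\Lambda y_i)$ have equal Gram matrices and a symmetric cross Gram matrix. Lemma 4 gives (i). Condition (ii) holds because each permuted $\chi$ has $r$ entries of each sign. Lemma 5 proves Theorem 2.

For $q=n$ we have $h_0=h$. If $\rho\Lambda(h,r)<1$, Theorem 1 gives resilience of $M$ or $T$. Otherwise $2r<h$, and Theorem 2 gives $\Delta_t\ge\Delta_0>0$ for all $t$.

Finally, let $f/n\to\varepsilon<1/2$. Then $2r/h$ tends to $(1-2\varepsilon)/(1-\varepsilon)$ for $M$, and to twice this value for $T$. The threshold is reached when this limit equals $\rho^2$. This gives $\varepsilon_M=(1-\rho^2)/(2-\rho^2)$ and $\varepsilon_T=(2-\rho^2)/(4-\rho^2)$, which are the stated expressions. □

### 8.3 Proof of Theorem 3

Here $q=h$. Put $N=\lfloor h/2\rfloor\ge f$, so that $r=N+1-f$.

**Resilience.** If $\kappa+3\le2h/f$, then

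$$1-\rho^2=\frac{4\kappa}{(\kappa+1)^2}\ge\frac4{\kappa+3}\ge\frac{2f}h .$$

Since $2r>h-2f$, we get $\rho^2<2r/h$. Hence $\rho\Lambda(h,r)<1$, and Theorem 1 applies.

**Divergence.** Let $m=\lceil N/(f-3)\rceil\ge2$. Write $N=n_1+\dots+n_m$ with positive parts differing by at most one. The largest part $b$ is at most $f-3$. Form clusters $(p,+)$ and $(p,-)$ of $n_p$ honest servers each. If $h$ is odd, the remaining server copies cluster $(1,+)$ and is ignored in the counts below.

Take $m$ rows of a Hadamard matrix $H$ of order $K\ge m$. Index the coordinates by pairs $(j,p')$ with $1\le j\le K$ and $1\le p'\le m$, and give them all weight $1$. Assign to cluster $(p,\pm)$ the patterns $\pm s_p$ and $\pm\chi_p$, where

$$s_p[j,p']=H_{pj},\qquad\chi_p[j,p']=H_{pj}\,\mathbf 1[p\ne p'] .$$

Patterns with different indexes $p$ are orthogonal. Also $\|s_p\|^2=mK$ and $\|\chi_p\|^2=\langle s_p,\chi_p\rangle=(m-1)K$. Lemma 4 gives (i) with $\Lambda^2=m/(m-1)$.

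For (ii), a receiver in cluster $(p,+)$ must miss $f$ honest servers. The case $(p,-)$ is symmetric. Match the servers of opposite clusters into couples. Omit all of cluster $(p,-)$, together with $f-n_p$ servers taken from $\lceil(f-n_p)/2\rceil$ couples of other clusters. There are enough couples because $N\ge f$.

In coordinate $(j,p')$, exactly $N-n_{p'}$ servers have $\chi$-entry $H_{pj}$. None is in cluster $(p,-)$, and each couple contains at most one. The number not omitted is thus at least

$$N-b-\left\lceil\frac{f-b+1}2\right\rceil\ge N-b-(f-b-1)=r,$$

where we used $f-b\ge3$. So Lemma 5 applies.

Finally, $\kappa\ge2h/(f-3)+4\ge4m$ gives $\rho^2>1-4/\kappa\ge1-1/m$. Hence $\rho\Lambda>1$, and $\Delta_t\to\infty$ because $\sum_t\tau_t=\infty$. □

### 8.4 Proof of Theorem 4(b)

#### 8.4.1 An identity between almost balanced cuts

**Lemma 6.** *Let $N\ge8$ be even. There exist positive integers $a_1,\dots,a_m$ with sum $N$ and $m\le8\log_2N$, at most $m^2$ vectors $s_j\in\{\pm1\}^m$, and nonzero reals $\phi_j$, such that*

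$$|\langle a,s_j\rangle|\le2,\qquad\sum_j\phi_js_js_j^\top=J,\qquad\sum_j|\phi_j|\le2N^2+1,$$

*where $J$ is the all-ones matrix. Moreover, some $s^\circ\in\{\pm1\}^m$ satisfies $\langle a,s^\circ\rangle=0$.*

*Proof.* **Sizes.** Let $E\ge0$ be the largest integer with $7(2^{E+1}-1)\le N$. Take seven copies of each of $1,2,\dots,2^E$. The remainder is less than $14\cdot2^E$. Write it with at most $13$ copies of $2^E$ and at most one copy of each smaller power. Since $N\ge7\cdot2^E$, this gives $m\le8E+20\le8\log_2N$ sizes.

After deleting at most six indexes, every power up to $2^E$ remains. The subset sums of the remaining sizes then cover all integers from zero to their total. In particular, $s^\circ$ exists.

Call a sign vector $s$ *good* if $|\langle a,s\rangle|\le2$. A matrix *costs at most $c$* if it equals $\sum_j\phi_js_js_j^\top$ with good $s_j$ and $\sum_j|\phi_j|\le c$.

**Moves.** Let $\delta_p$ be the $p$-th unit vector. A *move* is either $\delta_p$ with $a_p=1$, or $\delta_p-\delta_{p'}-\delta_{p''}$ with $p'\ne p''$ and $a_p=2a_{p'}=2a_{p''}$. Every move $u$ has $\langle a,u\rangle\in\{0,1\}$.

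Let $u,v$ be moves with disjoint supports. The indexes where $u-v$ is positive have total size at most $2^{E+1}\le N/2$, and likewise where it is negative. By the subset sum property, we can assign signs $z$ to all other indexes so that $\langle a,z+u-v\rangle=0$. The four sign vectors $z\pm u\pm v$ are then good, and

$$uv^\top+vu^\top=\frac14\sum_{\alpha,\alpha'\in\{\pm1\}}\alpha\alpha'\,(z+\alpha u+\alpha'v)(z+\alpha u+\alpha'v)^\top .$$

So $uv^\top+vu^\top$ costs at most $1$.

**Entries.** Given $p\ne p'$, split the indexes into two classes that separate $p$ from $p'$ and each contain at least two indexes of every size. By induction on $a_p$, the vector $\delta_p$ is a sum of $2a_p-1$ moves supported in its class, with repetitions allowed. The same holds for $p'$. Therefore $\delta_p\delta_{p'}^\top+\delta_{p'}\delta_p^\top$ costs at most $4a_pa_{p'}$. Now

$$J=s^\circ s^{\circ\top}+2\sum_{s^\circ[p]=1,\ s^\circ[p']=-1}\big(\delta_p\delta_{p'}^\top+\delta_{p'}\delta_p^\top\big),$$

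so $J$ costs at most $1+8(N/2)^2=2N^2+1$.

Equivalently, $J/(2N^2+1)$ lies in the convex hull of the matrices $\pm ss^\top$ with $s$ good. Carathéodory's theorem reduces the number of terms to $m(m+1)/2+1\le m^2$. □

#### 8.4.2 Two boxes

Let $h_0=q-f$, $b=\lfloor(f-1)/4\rfloor$ and $N=2\lfloor h_0/(2b)\rfloor$. Since $h_0\ge2f$ and $f/8\le b<f/4$, we have $8\le N\le8n/f$. Apply Lemma 6.

Fix $h_0$ honest servers. Together with the Byzantine servers, they form every quorum. Split them into $m$ groups, group $p$ having at least $ba_p$ members. The other honest servers copy group $1$. For every good sign vector, the groups of either sign contain at least

$$b\left(\frac N2-1\right)\ge\frac{h_0-4b+1}2\ge\frac{q-2f+2}2\ge r_M\tag{5}$$

servers.

For each term $j$ of Lemma 6, create two coordinates and put $w_j=\sqrt{|\phi_j|/2}$. The dimension is $d\le2m^2\le128\log_2^2(8n/f)$. Define the following vectors, with all unspecified entries zero:

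- on each pair with $\phi_j<0$, let $x_p=s_j[p]\,(w_j,w_j)$ and $\xi=(w_j,-w_j)$;
- on each pair with $\phi_j>0$, let $y_p=s_j[p]\,(w_j,w_j)$ and $\zeta=(w_j,-w_j)$.

Lemma 6 gives

$$\langle y_p,y_{p'}\rangle-\langle x_p,x_{p'}\rangle=1,\qquad\|\zeta\|^2-\|\xi\|^2=1,\qquad\|\zeta\|^2+\|\xi\|^2\le2N^2+1 .\tag{6}$$

We have $\xi\ne0$. Otherwise the $\phi_j$ would be positive with sum $1$, and $N^2=a^\top Ja\le4$. Put $\beta=\|\zeta\|/\|\xi\|>1$.

Both $\xi$ and $\zeta$ are orthogonal to every $x_p$ and $y_p$. By (6), the families $((x_p-x_1)_p,\ \beta\xi)$ and $((y_p-y_1)_p,\ \zeta)$ have equal Gram matrices. They have disjoint supports, so Lemma 4 gives a reflection $S$ exchanging them. We use the loss $L_S$.

#### 8.4.3 Switching between two placements

For $c\in\mathbb R^d$ and $A,B>0$, consider two placements of the groups:

$$\text{(I)}\quad c+Ax_p+By_p,\qquad\qquad\text{(II)}\quad c+s^\circ[p]\,(A\xi+B\zeta).$$

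Both use corners of the same box. Its center is $c$, and its half-widths are $Aw_j$ where $\phi_j<0$ and $Bw_j$ where $\phi_j>0$. By (5), in either placement and each coordinate, both endpoints are held by at least $r_M$ honest servers of the quorum.

The vectors $Sx_p-y_p$ and $Sy_p-x_p$ do not depend on $p$. Also $S\zeta=\beta\xi$ and $S\xi=\zeta/\beta$. A gradient step therefore maps each placement to one of the same type, with some new center and with parameters

$$\text{(I)}\quad A'=(1-\tau_t)A+\tau_t\rho B,\qquad B'=(1-\tau_t)B+\tau_t\rho A,$$

$$\text{(II)}\quad A'=(1-\tau_t)A+\tau_t\rho\beta B,\qquad B'=(1-\tau_t)B+\tau_t\rho A/\beta .$$

By Lemma 3, the adversary can then send each server to any corner of the new box. It can thus choose the type of placement afresh at every step.

Let $V=A+\sqrt\beta\,B$. The average of the new values of $V$ over the two types is

$$(1-\tau_t+\tau_t\rho\Lambda')\,V,\qquad\Lambda'=\frac{1+\beta}{2\sqrt\beta}.$$

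The adversary always chooses the type giving the larger value. By (6),

$$1-\frac1{\Lambda'^2}=\left(\frac{\beta-1}{\beta+1}\right)^2=\frac1{(\|\zeta\|+\|\xi\|)^4}\ge\frac1{25N^4}.$$

Since $\kappa\ge100N^4$, we have $1-\rho^2<4/\kappa\le1/(25N^4)$. Hence $\rho\Lambda'>1$.

Start from $c=0$ and arbitrarily small $A=B>0$. As $\sum_t\tau_t=\infty$, the value $V$ tends to infinity, and so does $\max(A,B)$. Both endpoints are occupied in every coordinate, so $\Delta_t\ge2\max(A,B)\min_jw_j\to\infty$. □
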